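# Price-Independent Replication and Migration of Data in Metric Networks: A Sharp Threshold at 2r − 2 Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloud application that must keep $r$ replicas of an object pays for storage, for Gets and Puts, and for copying the object between data centers. Mansouri, Toosi and Buyya gave online algorithms for this task whose competitive ratios grow with the spread of the prices. We determine when a guarantee independent of prices is possible. In our model, transfer prices form an arbitrary metric and storage prices are arbitrary. Prices and object size are fixed, requests arrive one at a time, and there is no latency constraint. The offline optimum keeps exactly $r\ge2$ replicas, and the online algorithm keeps between $r$ and $k$. We prove that a competitive ratio independent of the prices and the network exists *if and only if* $k\ge 2r-2$. Below this threshold, which includes exact triple replication, every randomized algorithm has ratio $\Omega(\log n/\log r)$ on some networks with $n$ data centers. From the threshold on, we give a randomized algorithm with ratio $O(r+r^2/(k-2r+3))$. It is deterministic when every Get and Put concerns the whole object. Finally, no value of $k$ allows a ratio below $r/32$, so the optimal randomized ratio is $\Theta(r)$ for $k\ge3r$.

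**Index Terms**—Cloud Storage, Dynamic Replication and Migration, Replication Factor, Online Algorithm, Resource Augmentation

## 1 Introduction

Data centers (DCs) differ in what they charge for storing and transferring data. A popular object should be kept near its readers, and an idle one where storage is cheap. Moving between these layouts costs money, and the owner does not know the future workload. Durability adds a further requirement: the object must always be present in $r$ different DCs.

Mansouri, Toosi and Buyya [1] formulated this problem with exactly $r$ replicas. They gave online algorithms with stated competitive ratios (CRs) of $2\gamma-1$ and $1+\gamma/w$. Here $\gamma$ compares the most expensive DC with the cheapest, and $w$ is the length of a look-ahead window. These guarantees weaken as price differences grow, although exploiting those differences is the reason for using several DCs.

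This raises two questions: (i) can an online algorithm have a guarantee that depends on neither the prices nor the number of DCs, and (ii) if not, what must be relaxed to obtain one? We answer both for metric transfer prices, fixed prices and object size, one request at a time, and no latency constraint. The obstacle turns out to be the rule that the number of replicas is *exactly* $r$.

TABLE 1: Optimal randomized CR over all networks, against an optimum with exactly $r\ge2$ replicas.

| Online replica limit $k$ | Lower bound | Upper bound |
|---|---|---|
| $r\le k\le 2r-3$ | unbounded | none |
| $2r-2\le k<3r$ | $r/32$ | $O(r^2/(k-2r+3))$ |
| $k\ge 3r$, or no limit | $r/32$ | $O(r)$ |

Our **contributions**, summarized in Table 1, are as follows.

- First, we show that $2r-3$ replicas do not suffice for a bounded CR, even with randomization and any fixed look-ahead. In particular, exact triple replication has no bounded CR.
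- Second, we show that $2r-2$ replicas suffice for every metric, all storage prices, and every mixture of Gets and Puts. For triple replication, one spare replica therefore turns an unbounded ratio into an absolute constant. The algorithm uses randomness only to sample requests for part of the object.
- Third, we show that $\Theta(r)$ is the optimal randomized CR once $k\ge3r$. Further replicas cannot improve this order.

## 2 Related Work

We compare our results with four lines of work and then credit the techniques we borrow.

**Multi-cloud cost optimization.** SPANStore [2] places replicas using workload predictions. The closest work is [1]. From it we take the replication constraint, the division into residential and migration costs, and migration by copying. Its model also has source-dependent egress prices, request fees, latency constraints and growing objects, which we omit. Our model instead allows a separate price for every pair of DCs.

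**File allocation.** Without storage prices, and with one replica sufficient for durability, the CR on $n$-node networks is $\Theta(\log n)$ [3], [4]. Huang and Wolfson [5] studied communication costs under constraints on the number of replicas. In $k$-page migration [6], a fixed number of copies move through the network.

**Storage versus transfer cost.** For read-only workloads with equal storage prices, general networks admit a CR logarithmic in the normalized diameter [7], [8]. On a line, the deterministic CR is $\Theta(\sqrt{\log n})$ [9]. Zuo et al. [10] allow different storage prices and obtain a CR of at most 3, for read-only workloads with equal transfer prices and at least one replica. We know of no earlier bound, independent of prices and network size, that combines a general metric, different storage prices, Puts and a replication factor.

**Server problems.** The $k$-server problem has ratio $k$ deterministically [11], and a recent preprint gives $O(\log^2k)$ with randomization [12]. A server must travel to its destination, whereas a replica can be deleted in one place and copied in another. Those results therefore do not apply here. Comparing with an optimum that has fewer resources goes back to Sleator and Tarjan [13].

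**Borrowed techniques.** Sampling requests by coin flips follows [14], [3], [6]. Aging all replicas when space is short follows GreedyDual [15]. Keeping copies near recent requests at several scales appears in [7]–[9]. Lemma 3 is the classical rising-sun argument. The geometrically spaced intervals behind a moving point in Theorem 5 are adapted from Kantor and Kutten [16].

## 3 System Model and Problem Definition

We first explain the difficulty, then define the costs and state the main result.

### 3.1 Challenges and Objectives

When demand surges, an offline algorithm can use $r-1$ replicas for readers. It leaves the last one as a seed, from which it later rebuilds a cheap storage layout. An online algorithm cannot tell where the seed belongs. To be safe, it must retain a whole group of $r-1$ storage replicas while also serving the readers. This suggests the number $2r-2$.

The challenge is to achieve this number on every network. Our construction combines a serving set of $r$ replicas with a storage reserve of $r$ replicas, and then saves two replicas from their union.

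### 3.2 Preliminaries

**Definition 1.** (DC Specification): A network is a set $D$ of $n\ge r$ DCs with a metric $d$ and storage prices $s(v)>0$. Sending the object from $u$ to $v$ costs $d(u,v)$. A *placement* is a nonempty set $S\subseteq D$. We write
$$s(S)=\sum_{v\in S}s(v),\qquad d(u,S)=\min_{v\in S}d(u,v),\qquad N(p,\rho)=\{v:d(p,v)\le\rho\}.$$

**Definition 2.** (Migration Cost): $M(S,S')$ is the least total length of a set of links that connects every DC of $S'$ to some DC of $S$. Thus new replicas are copied from existing ones, and deletion is free.

The function $M$ obeys the triangle inequality, and
$$\max_{v\in S'}d(v,S)\le M(S,S')\le\sum_{v\in S'}d(v,S).$$
We also use
$$\Delta(S,S')=M(S,S')+\max_{v\in S}d(v,S'),$$
which obeys the triangle inequality as well. The *variation* of a sequence of placements is the sum of $\Delta$ over consecutive pairs.

**Definition 3.** (Residential Cost): In placement $S$, the three kinds of request have the following costs.

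- $\mathrm{Get}(u,\lambda)$ reads a fraction $\lambda\in(0,1]$ of the object at $u$. It costs $\lambda\,d(u,S)$.
- $\mathrm{Put}(u,\lambda)$ sends an update of size $\lambda\in(0,1]$ from $u$ to all replicas. It costs $\lambda\,M(\{u\},S)$.
- $\mathrm{Store}(\tau)$ lets time $\tau\ge0$ pass. It costs $\tau\,s(S)$.

### 3.3 Optimization Problem

All algorithms start from the same $r$ DCs. In each step an algorithm sees one request, chooses a placement, and pays the migration and residential costs. The offline optimum, of cost $C_{OPT}$, must use placements of size exactly $r$. The online algorithm may use sizes from $r$ to $k$.

**Definition 4.** (Competitive Ratio): An online algorithm $A$ is $c$-competitive if $\mathbb E[C_A]\le c\,C_{OPT}+b$ for every fixed request sequence, where $b$ does not depend on the sequence.

**Theorem 1.** *Let $k\ge r\ge2$. A finite CR valid for all networks is achievable by a randomized algorithm if and only if $k\ge2r-2$. In that case the optimal such CR is at least $r/32$ and at most $O(\Gamma)$, where*
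$$\Gamma=r+\frac{r^2}{k-2r+3}.$$
*If all Gets and Puts have $\lambda=1$, the same statements hold for deterministic algorithms.*

*Proof.* Combine Theorems 3, 4 and 5 below. □

## 4 Structure of Offline Solutions

Section 5.2 reduces the problem to the following simpler one.

**Definition 5.** (Epoch): An epoch has an origin $p_0$, called visit 0, followed by *visits* $p_1,p_2,\dots\in D$ interleaved with periods of waiting. An algorithm starts from $\{p_0\}$ and may migrate at any time. It pays $M$ for migrations and $s(S)$ per unit of waiting time.

- The online algorithm also pays $d(p_j,S)$ for visit $j\ge1$, where $S$ is its placement when the visit arrives.
- A *benchmark* first migrates to $r$ DCs and then always holds exactly $r$. It must hold $p_j$ at visit $j\ge1$. Its total migration cost is $B$, and its total storage cost is $H$.

We order all actions of both algorithms on one line, whose points we call *moments*. Visit $j$ occurs at moment $t_j$. The benchmark's first migration precedes the online algorithm's reaction to visit 0. We write $B[t,t']$ for the benchmark's migration cost between two moments.

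The first lemma links each visit to an earlier one.

**Lemma 1.** *There are parents $\pi(j)<j$ for $j\ge1$, and numbers $\ell_j,H_j\ge0$ with $\sum\ell_j\le B$ and $\sum H_j\le H$, such that the following hold for $g_j=\ell_j+\ell_{\pi(j)}$.*

*(a) Each moment lies in at most $r$ intervals $(t_{\pi(j)},t_j]$. Each visit has at most $r$ children, and $\sum g_j\le(r+1)B$.*

*(b) We have $d(p_j,p_{\pi(j)})\le g_j$. Throughout $(t_{\pi(j)},t_j]$, a benchmark replica stays within $g_j$ of $p_{\pi(j)}$ and pays at most $H_j$ for storage.*

*(c) If $j$ is an ancestor of $i$, then $d(p_i,p_j)$ is at most the sum of $\ell_l$ over the chain from $i$ to $j$, with both ends included.*

The second lemma accounts for places that the benchmark abandons.

**Lemma 2.** *The history of the benchmark's replicas can be divided into* lives *$x$ with weights $b(x)\ge0$ and $\sum_xb(x)\le rB$, with the following property. Whenever $t\ge t_i$ and $B[t_i,t]\le a$, at least one of these statements holds:*

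*(i) throughout $[t_i,t]$, the benchmark has a replica within $2a$ of $p_i$;*

*(ii) a life $x$ with $b(x)>a$ ends during $[t_i,t]$, at a DC within $2a$ of $p_i$.*

Our algorithm will run a *clock* $\theta$, which is continuous, nondecreasing, and stopped while the benchmark migrates. Write $\theta[t',t]$ for its advance between two moments. A moment $t$ is *calm* if $B[t',t]\le\theta[t',t]/20$ for all $t'\le t$.

**Lemma 3.** *The clock advances by at most $20B$ in total at moments that are not calm.*

*Proof of Lemmas 1–3.* See Appendix A. □

## 5 Online Algorithms

Assume $k\ge2r-2$ and $r\ge2$. Set
$$h=\min\{k-r+2,\,2r\},\qquad\delta=\max\{1,\,h-r\}.$$
Then $r\le h\le2r$ and $r^2/\delta\le2\Gamma$. Let $\kappa\ge1$ be an absolute constant, fixed in the proof of Theorem 2.

### 5.1 The Deterministic Online Algorithm

This algorithm handles one epoch. It builds a serving set $X$ of at most $h$ replicas, adds a second replica when needed, and completes the placement from a reserve.

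**Radii.** Visit $i$ has a radius $\rho_i$, which starts at a given number $\eta_i>0$. Let $\eta=\sum_i\eta_i$. During waiting, $\rho_i$ grows at a rate equal to the smallest storage price in $N(p_i,\rho_i)$. When the algorithm advances its clock, all radii grow by the amount of the advance. Advancing the clock takes no waiting time.

**Leases.** A lease $(i,a)$ has *center* $p_i$ and *scale* $a$, the value of $\rho_i$ when the lease is opened. Its replica is at a cheapest DC of $N(p_i,20a)$. It *expires*, and is closed, as soon as $\rho_i=20a$. It *covers* visit $j$ if
$$d(p_i,p_j)+20a\le200\rho_j.$$
The set $X$ consists of the replicas of the open leases.

**Search radius.** A variable $Z$, initially 0, records how far to look for a second replica. During waiting with $X=\{x\}$, it grows at a rate equal to the second smallest storage price in $N(x,Z)$. Otherwise it changes only in Algorithm 1.

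**Algorithm 1: Lease Maintenance.** Run this after each visit, including visit 0, and after each expiry during waiting. Repeatedly apply the first applicable rule.

1. If some visit is uncovered, choose such a visit $i$ of smallest radius, and let $a=\rho_i$. Close (*preempt*) every lease $(i',a')$ with $d(p_i,p_{i'})\le40(a+a')$. Open $(i,a)$ and advance the clock by $a/(\kappa r)$.
2. If more than $h$ leases are open, advance the clock until one expires.
3. If exactly $h$ leases are open and $Z>2\operatorname{diam}X$, advance the clock while decreasing $Z$ at $\kappa r$ times its rate. Continue until a lease expires or $Z=2\operatorname{diam}X$.
4. If $X=\{x\}$, replace $Z$ by $\max\{Z,d(x,D\setminus\{x\})\}$. In any case, stop. The state is now *settled*.

These steps are bookkeeping. Physical migration takes place only between settled states.

Call a state *covered* if all visits are covered. Table 2 lists the totals used in the analysis.

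TABLE 2: Symbols for one epoch.

| Symbol | Meaning |
|---|---|
| $\Lambda$ | Sum of the scales of all leases |
| $V$ | Variation of $X$ over covered states, starting from $\{p_0\}$ |
| $\Theta$ | Total advance of the clock |
| $Z^+$ | Total increase of $Z$ |
| $\beta_j$ | $g_j+\rho_{\pi(j)}(t_j)$, for $j\ge1$ |
| $G$ | $\Lambda+V+\sum_j\beta_j$ |

**Lemma 4.** *The storage cost of $X$ is at most $20\Lambda$, and the visit charges of $X$ are at most $200\sum\beta_j$. For an absolute constant $c\ge1$ that does not depend on $\kappa$,*
$$G\le c\,r\,(\kappa B+H+\Theta+\eta).$$

**Lemma 5.** *There is a number $\Theta'\le40rB/\delta$ such that*
$$Z^+\le B+H+V+\kappa r\Theta',\qquad\Theta\le\frac{\Lambda+Z^+}{\kappa r}+\Theta'.$$

To meet the lower limit on the number of replicas, we use the following *padding* operation twice.

**Lemma 6.** *Let $Q$ be a set of DCs and $1\le f<|Q|$. Suppose a placement $S$ with $|S|\ge f$ changes online, with variation $v$. Starting from any $f$-element set $F\subset Q$, one can update $F$ online, keeping its size, so that $S\cup(Q\setminus F)$ has at least $|Q|$ elements. The variation of this union is at most $(f+1)v+f\operatorname{diam}Q$.*

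**The second replica.** Whenever a settled state has $X=\{x_0\}$ and no *period* is running, start one. Let $Z_0$ be the current value of $Z$, and let $Q_2$ be two cheapest DCs of $N(x_0,2Z_0)$. The period ends as soon as the variation of $X$ plus the total absolute change of $Z$, both measured from its start, reaches $Z_0/10$.

During a period, let $Y$ be $X$ padded with $Q_2$, using $f=1$. Outside periods, let $Y=X$.

**The reserve.** If $r=2$, the placement is $P=Y$. Otherwise, let $W$ initially be the least radius with $|N(p_0,W)|\ge r$. Let $Q$ be $r$ cheapest DCs of $N(p_0,W)$. When the waiting time since choosing $Q$ reaches $W/s(Q)$, double $W$ and choose $Q$ again. The placement $P$ is $Y$ padded with $Q$, using $f=2$.

**Theorem 2.** *In every settled state, $r\le|P|\le k$. Against every benchmark, the algorithm's cost in an epoch is $O(\Gamma(B+H+\eta))$.*

*Proof of Lemmas 4–6 and Theorem 2.* See Appendix B. □

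### 5.2 The Randomized Online Algorithm

We now simulate the epoch algorithm on a sample of the requests.

**Algorithm 2: Replication and Migration.** Start an epoch at any DC of the initial placement, with $\eta_0=1$. Handle step $t$ as follows.

1. For $\mathrm{Get}(u,\lambda)$, use the current simulated placement. Then, with probability $\lambda$, *mark* the request and give the simulation a visit at $u$ with initial radius $1/t^2$.
2. For $\mathrm{Put}(u,\lambda)$, use the current simulated placement. Then, with probability $\lambda$, mark the request and start a new epoch with origin $u$ and initial radius $1/t^2$.
3. For $\mathrm{Store}(\tau)$, let the simulation wait for time $\tau$. Use a placement of least storage price among those it holds during this wait.

All coin flips are independent.

**Theorem 3.** *For $r\ge2$ and $k\ge2r-2$, Algorithm 2 keeps between $r$ and $k$ replicas and is $O(\Gamma)$-competitive on every network. It is deterministic if all Gets and Puts have $\lambda=1$.*

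*Proof.* See Appendix C. □

## 6 Performance Limits

Both lower bounds hold for randomized algorithms. They use only Store requests and Gets with $\lambda=1$.

The first shows that the replica allowance of Algorithm 2 cannot be reduced.

**Theorem 4.** *Let $r\ge3$ and $r\le k\le2r-3$. For every integer $m\ge1$, there is a network with $n=r+(r-1)m(2k)^m$ DCs on which every online algorithm has CR at least $m/4=\Omega(\log n/\log r)$.*

The second shows that its ratio has the optimal order for $k\ge3r$.

**Theorem 5.** *For every $r\ge2$, there is a ring network with equal storage prices on which every online algorithm has CR at least $r/32$, even with no upper limit on its number of replicas.*

*Proof of Theorems 4 and 5.* See Appendix D. □

Both theorems also hold with a look-ahead of any fixed number $w$ of requests. Insert $w$ copies of $\mathrm{Store}(0)$ after each request. When serving an original request, the algorithm then sees no later original request. By the triangle inequality, migrating during the inserted steps does not help.

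## 7 Conclusions and Future Work

Under metric transfer prices, a system with replication factor $r\ge2$ can have a guarantee independent of its prices and network exactly when it may hold $2r-2$ replicas. With an allowance of $3r$, the best randomized guarantee is $\Theta(r)$.

Three questions remain. At the threshold itself, our bounds leave a gap between $\Omega(r)$ and $O(r^2)$. For requests that concern only part of the object, our algorithm needs randomization. Finally, we have not treated latency constraints or strongly asymmetric transfer prices.

## Appendix A: Proof of Lemmas 1–3

We first break each benchmark migration from $S$ to $S'$ into elementary operations: moving a replica, cloning it in place, and deleting it.

An optimal set of links is a forest. Each of its trees is rooted at its only DC of $S$, and all its other leaves are in $S'$. Delete the replicas that are neither retained nor used as roots. Send the others down their trees, cloning as needed. After the deletions, each replica present has its own descendant in $S'$. Hence there are never more than $r$ replicas.

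The pairs (replica, moment) now form a *history tree* rooted at $p_0$. Its moves have total length $B$. In particular, any two DCs that the benchmark ever holds are within distance $B$ of each other.

**Lemma 1:**

*Proof.* Consider the path from the root to the replica at $p_j$ at moment $t_j$. The *spine* of $j$ is the part of this path that lies on no such path for an earlier visit. The spine of 0 is the root. For $j\ge1$, the spine starts from a point on an earlier spine, whose visit we call $\pi(j)$.

Let $\ell_j$ and $H_j$ be the transfer and storage costs along spine $j$. Spines are disjoint, so these costs sum to at most $B$ and $H$.

Spine $j$ starts no later than $t_{\pi(j)}$, and therefore occupies a replica throughout $(t_{\pi(j)},t_j]$. This gives the first claim of (a). The second follows by considering the moment just after a visit, and the third follows from the second.

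A point of spine $j$ is joined to $p_{\pi(j)}$ along spines $j$ and $\pi(j)$, which gives (b). The tree path between the two visits in (c) uses only the spines of the chain, each at most once. □

**Lemma 2:**

*Proof.* At each cloning, let the branch whose descendants survive longer continue the current life, breaking ties arbitrarily. The other branch starts a child life. The lifetime of a child is then contained in that of its parent, and the root life lasts to the end.

Let $b(x)$ be the benchmark's total migration cost while $x$ is alive. At most $r$ lives overlap, so $\sum_xb(x)\le rB$.

Let $x_0$ serve visit $i$, and let $x_1,x_2,\dots$ be its successive ancestors. All are alive at $t_i$. Choose the first $x_l$ that is alive at $t$ or has $b(x_l)>a$. We claim that $x_l$ is within $2a$ of $p_i$ at every moment $t'\in[t_i,t]$ at which it is alive.

For $l=0$, the distance is at most $B[t_i,t']\le a$. For $l\ge1$, follow the tree from visit $i$ up to the birth of $x_{l-1}$, and then down $x_l$ to $t'$. All moves on this path occur between that birth and $t'$. Their length is thus at most $b(x_{l-1})+B[t_i,t']\le2a$.

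If $x_l$ is alive at $t$, statement (i) holds. Otherwise (ii) holds. □

**Lemma 3:**

*Proof.* Let $y(t)=\sup_{t'\le t}\,(20B[t',t]-\theta[t',t])\ge0$. This quantity starts at zero and increases by $20B$ in total. At a moment that is not calm it is positive, and it decreases at the rate of the clock. □

## Appendix B: Proof of Lemmas 4–6 and Theorem 2

**Finiteness.** Suppose infinitely many leases are opened with no new visit and within bounded waiting time. Each opening advances the clock by at least $\min_i\eta_i/(\kappa r)$. All radii therefore eventually exceed $\operatorname{diam}D$, after which they grow equally and come within a factor of two of each other.

From then on, a new lease preempts all others and covers every visit. Since $h\ge2$, the state settles. That lease expires only after a waiting time bounded away from zero, a contradiction. Each use of Rule 2 or 3 closes a lease or leads to Rule 4. Thus every finite epoch has finitely many steps.

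**Two facts about leases.**

(F1) The centers of two open leases of scales $a,a'$ are more than $40(a+a')$ apart. Their replicas are therefore more than $20(a+a')$ apart. This follows from Rule 1.

(F2) If $(i,a)$ is opened at moment $t$, every visit $l$ made before $t$ satisfies
$$d(p_l,p_i)+200\rho_l(t)\ge200a.$$
This is clear if $\rho_l(t)\ge a$. Otherwise $l$ is covered, by the choice of $i$. If the inequality failed, the lease covering $l$ would also cover $i$.

Visits and benchmark migrations occur only when at most $h$ leases are open.

**Lemma 4:**

*Proof.* While $(i,a)$ is open, the price of its replica is at most the growth rate of $\rho_i$ during waiting. Its storage cost is thus at most $20a$.

A covered visit $l$ has $d(p_l,X)\le200\rho_l$. So when visit $j$ arrives,
$$d(p_j,X)\le g_j+200\rho_{\pi(j)}(t_j)\le200\beta_j.\tag{1}$$

Once $\rho_{\pi(j)}\ge g_j$, its ball contains the replica from Lemma 1(b). Consequently
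$$\rho_{\pi(j)}(t_j)\le\eta_{\pi(j)}+g_j+H_j+\theta[t_{\pi(j)},t_j].$$
Summing and using Lemma 1(a),
$$\sum_j\beta_j\le2(r+1)B+H+r\Theta+r\eta.\tag{2}$$

We bound $\Lambda$ according to how each lease ends.

*Leases open at the end.* There are at most $h$ of them. All benchmark replicas lie within $B$ of $p_i$, so $\rho_i\le\eta_i+B+H+\Theta$. These leases contribute at most $h(\eta+B+H+\Theta)$.

*Preempted leases.* Let $(i',a')$ be opened at $t$ and preempted by $(i,a)$. Visit $i$ was uncovered, so
$$200a<d(p_i,p_{i'})+20a'\le40a+60a'.$$
Hence $a<3a'/8$ and $d(p_i,p_{i'})\le55a'$. It follows that $d(p_i,p_{i'})+200a<200a'$. By (F2), visit $i$ was made after $t$.

Let $\mu$ be the sum of $\ell_l$ over the visits made while $(i',a')$ is open. The leases with $\mu\ge a'$ contribute at most $hB$, because each visit is counted by at most $h$ leases.

Suppose $\mu<a'$. Follow parents from $i$ to the visit $j$ that was made after $t$ but whose parent was made before $t$. Lemma 1(c) gives $d(p_j,p_{i'})<56a'$. Applying (F2) to $\pi(j)$ yields
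$$200a'\le56a'+g_j+200\rho_{\pi(j)}(t_j)\le56a'+200\beta_j.$$
Thus $a'\le2\beta_j$. Charge the lease to $j$.

All leases charged to $j$ are open at $t_j$. Take two of them, with scales $a_1,a_2$ in order of opening. The first did not cover the visit of the second, so
$$200a_2<56(a_1+a_2)+20a_1.$$
This gives $a_2<2a_1/3$. The total charge to $j$ is therefore at most $6\beta_j$.

*Expired leases.* Let $(i,a)$ be opened at $t$, and let $t^*$ be the first moment with $\rho_i=10a$. There are four cases.

1. $B[t_i,t]>a/2$. During the clock advance made at this opening, the clock has advanced by at most $\rho_i\le2a$ since $t_i$. None of that advance is calm. By Lemma 3, these leases contribute at most $20\kappa rB$.

2. $B[t,t^*]>a/2$. Each benchmark migration is counted by at most $h$ leases, so the contribution is at most $2hB$.

3. $B[t_i,t^*]\le a$, and Lemma 2(i) holds for $[t_i,t^*]$. While $\rho_i$ grows from $2a$ to $10a$, its ball contains a benchmark replica within $2a$ of $p_i$. Thus $8a$ is at most the storage cost of that replica in $[t,t^*]$ plus $\theta[t,t^*]$. By (F1), leases open at the same moment use different replicas. The contribution is at most $(H+r\Theta)/8$.

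4. $B[t_i,t^*]\le a$, and Lemma 2(ii) provides a life $x$. Charge the lease to $x$.

In case 4, at most one lease with scale in a given interval $[\alpha,2\alpha)$ is charged to $x$. To see this, suppose $(i_1,a_1)$ and $(i_2,a_2)$ are two such leases. Their centers are less than $8\alpha$ apart. By (F1), one expires before the other is opened; say the first does.

Visit $i_2$ precedes the end of $x$, which precedes the moment $t^*$ of the first lease. From that moment until the first lease expires, we have $\rho_{i_1}\ge10\alpha$ and $\rho_{i_2}\le a_2<2\alpha$. The ball of $i_2$ is then contained in the ball of $i_1$, so $\rho_{i_2}$ grows at least as fast as $\rho_{i_1}$. It gains at least $10a_1>a_2$, a contradiction.

Every scale charged to $x$ is below $b(x)$. Summing over dyadic intervals, case 4 contributes at most $\sum_x2b(x)\le2rB$.

Together with (2) and $h\le2r$, these bounds give $\Lambda=O(r(\kappa B+H+\Theta+\eta))$.

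*Variation.* Consider a transition from a covered state $X$ to the next covered state $X'$. It is triggered by an expiry or a visit, and otherwise consists of Rule 1 steps. Let $\Lambda_o$ and $\Lambda_c$ be the total scales opened and closed in the transition. Radii grow by at most $\Lambda_o$ during it.

A new lease $(i,a)$ for an old visit has its replica within $220a$ of $X$. A lease for a new visit $j$ has its replica within $200\beta_j+20a$ of $X$, by (1). By (F1), $X'$ contains at most one lease for $j$.

The replica of a closed lease $(i,a)$ from $X$ lies within $20a+200(20a+\Lambda_o)$ of $X'$, since $i$ is covered again. Therefore
$$\Delta(X,X')=O(\Lambda_o+\Lambda_c+\beta_j),$$
where the last term appears only if visit $j$ triggered the transition. The initial transition has variation $O(\eta_0)=O(\Lambda)$. Summing gives $V=O(\Lambda+\sum\beta_j)$, which completes the proof. □

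**Lemma 5:**

*Proof.* Call an open lease $(i,a)$ *occupied* if the benchmark currently has a replica within $2a$ of $p_i$. By (F1), at most $r$ leases are occupied.

At a calm moment $t$, every open lease satisfies
$$B[t_i,t]\le\theta[t_i,t]/20\le\rho_i/20\le a.$$
If the lease is unoccupied, Lemma 2 provides a life $x$ that ended within $2a$ of $p_i$, at most $20a<20b(x)$ clock units ago. By (F1), different leases receive different lives. Integrating over the clock at calm moments, the number of unoccupied leases therefore totals at most $20\sum_xb(x)\le20rB$.

Let $\Theta'$ be the clock advance under Rule 2, plus the advance under Rule 3 while some lease is unoccupied. At each such moment, at least $\delta$ leases are unoccupied. Lemma 3 gives
$$\Theta'\le20B+20rB/\delta\le40rB/\delta.$$

Rule 1 advances the clock by $\Lambda/(\kappa r)$ in total. Since $Z\ge0$, Rule 3 advances it by at most $Z^+/(\kappa r)$. This proves the bound on $\Theta$.

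To bound $Z^+$, let $O$ be the benchmark's placement and let $X$ be the serving set in the latest covered state. Define
$$U=\max_{o\in O}d(o,X),\qquad\Phi=\max\{U-Z,0\}.$$
Initially $\Phi=0$. Changes of $O$ and $X$ increase it by at most $B+V$ in total. Rule 3 increases it by at most $\kappa r\Theta'$ while some lease is unoccupied.

Suppose Rule 3 runs with all $h$ leases occupied. Then $h=r$, and every benchmark replica is within $2a$ of the center of some lease of scale $a$. It is thus within $22a$ of $X$. As $h\ge2$, (F1) gives $\operatorname{diam}X>20a$ for every such scale. Hence $U\le2\operatorname{diam}X\le Z$, and $\Phi$ stays zero.

Any increase of $Z$ while $Z<U$ reduces $\Phi$ by the same amount. This includes the increases in Rule 4, because $O$ contains a DC other than $x$. During waiting with $Z\ge U$ and $X=\{x\}$, the ball $N(x,Z)$ contains all $r\ge2$ DCs of $O$. So $Z$ grows at rate at most $s(O)$.

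Adding these contributions gives $Z^+\le B+V+\kappa r\Theta'+H$. □

**Lemma 6:**

*Proof.* Write $P=S\cup(Q\setminus F)$, and suppose $|P|<|Q|$. There is some $u\in F\setminus S$, since otherwise $Q\subseteq P$. There is also some $u'\in S\cap(Q\setminus F)$, since otherwise $|P|\ge f+|Q|-f$.

Replace $u$ by $u'$ in $F$. This adds $u$ to $P$ and removes nothing, with variation $d(u,P)$. Repeat until $|P|\ge|Q|$.

Use the potential $\Psi=\sum_{u\in F}d(u,P)$, which is initially at most $f\operatorname{diam}Q$. Each replacement reduces $\Psi$ by at least its variation. A change from $S$ to $S'$, with $F$ fixed, has variation at most $\Delta(S,S')$ and increases $\Psi$ by at most $f\Delta(S,S')$. Summing proves the bound. □

**Theorem 2:**

*Proof.* Lemma 5 gives $r\Theta\le(G+B+H)/\kappa+2r\Theta'$. Choose $\kappa=2c$ and substitute into Lemma 4. The term $G/2$ can be moved to the left. Using Lemma 5 again for $Z^+$, we obtain
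$$G+Z^+=O\big(r(B+H+\eta)+r^2B/\delta\big)=O\big(\Gamma(B+H+\eta)\big).\tag{3}$$

*The second replica.* Rule 4 ensures that $Q_2$ exists. During a period, $X\subseteq N(x_0,Z_0/10)$ and $0.9Z_0\le Z\le1.1Z_0$. Thus $Z>2\operatorname{diam}X$, and Rule 3 ensures $|X|\le h-1$ in settled states. It follows that $2\le|Y|\le h$ during periods. The same holds outside periods, where $Y=X$ and $|X|\ge2$.

Consider waiting during a period. If $X=\{x\}$, then $N(x,Z)\subseteq N(x_0,2Z_0)$, so each DC of $Q_2$ has price at most the growth rate of $Z$. If $|X|\ge2$, each DC of $Q_2$ has price at most $s(X)$. The storage cost of $Y$ is therefore at most $40\Lambda+Z^+$.

Adding the extra replica at the start of a period and dropping it at the end has variation $O(Z_0)$. Also $\operatorname{diam}Q_2\le4Z_0$. The values $Z_0$ of finished periods sum to at most $10(V+2Z^+)$, and an unfinished period has $Z_0\le Z^+$. By Lemma 6, the variation $V_Y$ of $Y$ is $O(V+Z^+)$.

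*The reserve.* If $r=2$, then $P=Y$ and $2\le|P|\le h\le k$. Suppose $r\ge3$. Lemma 6 gives
$$r\le|P|\le h+r-2\le k.$$

All benchmark replicas lie in $N(p_0,B)$, so initially $W\le B$. If $W\ge B$, then $s(Q)$ is at most the benchmark's storage rate, and doubling $W$ requires $H\ge W$. The final value of $W$ is thus at most $2\max\{B,H\}$. All its values sum to at most $4(B+H)$, which also bounds the reserve's storage cost.

When $Q$ is chosen again, the old placement contains a DC of the old reserve. Installing the new reserve therefore costs at most $2rW$. Installing the first costs at most $rW$, from $p_0$. By Lemma 6, the total migration cost is at most $3V_Y+O(r(B+H))$.

Finally, $X\subseteq P$, so Lemma 4 bounds the visit charges. The theorem follows from (3). □

## Appendix C: Proof of Theorem 3

*Proof.* Algorithm 2 uses only settled placements, so its replica count is legal. Let $A_e$ be the simulated cost of epoch $e$, and let $o_e$ be its origin.

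Join consecutive epochs by a simulated migration to $\{o_{e+1}\}$. The actual placements form a subsequence of the simulated ones. By the triangle inequality, actual migration costs no more than simulated migration. Step 3 ensures the same for storage.

The placement $P$ used for a Get or Put does not depend on that request's coin. The expected residential cost is therefore unchanged if we charge $d(u,P)$ for each marked Get, $M(\{u\},P)$ for each marked Put, and nothing for unmarked requests.

Marked Gets are already counted in $A_e$. For the Put that ends epoch $e$,
$$M(\{o_{e+1}\},P)\le d(o_e,o_{e+1})+A_e,$$
because $P$ was built from $o_e$ during the epoch. The migration from $P$ to $\{o_{e+1}\}$ obeys the same bound. Thus
$$\mathbb E[C_A]\le\mathbb E\Big[3\sum_eA_e+2\sum_ed(o_e,o_{e+1})\Big].\tag{4}$$

We build benchmarks from the optimal offline placements $O_t$. The benchmark follows $O_t$, with two modifications.

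- At a marked Get at $u$, it moves the nearest replica of $O_t$ to $u$ and back. This costs at most $2d(u,O_t)$.
- At a marked Put at $u$, the old benchmark ends in $O_t$. The new one starts by migrating from $\{u\}$ to $O_t$, at cost $M(\{u\},O_t)$.

Each request is marked with probability $\lambda$. Hence
$$\mathbb E\sum_e(B_e+H_e)\le2C_{OPT}+b_0,$$
where $b_0$ is the cost of reaching the initial placement from the first origin.

Consecutive benchmarks share a placement, so $d(o_e,o_{e+1})\le B_e+B_{e+1}$. All initial radii sum to less than 3. Applying Theorem 2 to each epoch in (4) gives
$$\mathbb E[C_A]=O\big(\Gamma(C_{OPT}+b_0+1)\big).$$
If every $\lambda$ equals 1, no coin is needed. □

## Appendix D: Proof of Theorems 4 and 5

Each proof gives a random input with arbitrarily many rounds and bounds the expected online and offline costs per round. This bounds the CR of deterministic algorithms, and of randomized ones by conditioning on their coins.

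**Theorem 4:**

*Proof.* Let $R=4rm$ and $L=2km$. Number the pairs in $\{1,\dots,m\}\times\{1,\dots,2k\}$ from 1 to $L$, and call them *labels*.

*The network.* A *hub* contains one DC $o$ of price 1 and $r-1$ *hot* DCs of price $R^{L+1}$.

There is also a *zone* for every $z\in\{1,\dots,2k\}^m$. It contains $m$ *groups*, with labels $(1,z_1),\dots,(m,z_m)$. A group with label $\ell$ consists of $r-1$ DCs of price $R^\ell$.

The distance between distinct DCs is

- $R^{-L-1}$ within the hub;
- $R^{-\ell-1}$ within a group with label $\ell$;
- $1/R$ between different groups of one zone;
- 1 otherwise.

This is an ultrametric. The initial placement is $o$ together with one group.

*The requests.* A *pass* is one Get at each hot DC. A *cycle* for label $\ell$ consists of $R^{L+1}$ passes followed by $\mathrm{Store}(R^{-2\ell-1})$. A *stage* for $\ell$ consists of $R^\ell$ cycles. In each round, choose $z$ uniformly and issue the stages for $(1,z_1),\dots,(m,z_m)$ in order.

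*Offline cost.* During the passes, hold all hot DCs and one DC of the appropriate group in zone $z$. During Store, hold $o$ and that entire group. Both placements have size $r$.

A cycle costs at most $rR^{-L-1}$ for transfers within the hub, $rR^{-\ell-1}$ for rebuilding the group, and $rR^{-\ell-1}$ for storage. A stage therefore costs at most $3r/R$, apart from entering its group. A round costs at most
$$1+m(3r+1)/R\le2.$$

*Online cost.* Suppose the algorithm begins a stage for $\ell$ with no replica in a zone that has label $\ell$. We show that it pays at least 1 during the stage. Entering such a zone costs at least 1, so assume it never does. It suffices to show that each cycle costs at least $R^{-\ell}$.

If no placement during the passes contains all hot DCs, each pass pays at least $R^{-L-1}$ for a remote Get or a migration. The cycle then costs at least 1.

Otherwise, some placement $S$ during the passes contains all hot DCs. It has at most
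$$k-(r-1)\le r-2$$
replicas in groups. Let $S'$ be the placement at the following Store. If $S'$ contains a hot DC, storage costs at least $R^{L-2\ell}\ge R^{-\ell}$.

If it does not, $S'$ has at least $r-1$ replicas in groups. One of them, $v$, is not in $S$. Its label $\ell'$ differs from $\ell$.

- If $\ell'<\ell$, creating $v$ cost at least $R^{-\ell'-1}\ge R^{-\ell}$.
- If $\ell'>\ell$, storing $v$ costs $R^{\ell'-2\ell-1}\ge R^{-\ell}$.

This proves the claim.

Before the $t$-th stage of a round, the algorithm occupies at most $k$ zones, and $z_t$ is independent of its placement. With probability at least $1/2$, none of those zones has label $(t,z_t)$. The expected online cost per round is thus at least $m/2$, and the CR is at least $m/4$. □

**Theorem 5:**

*Proof.* Let $L=r^2$. Take a ring of $n=4^{L+1}$ DCs with unit links and unit storage prices, numbered modulo $n$. The initial placement includes DC 0.

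For each integer $y\ge1$ and each $1\le j\le L$, independently with probability $4^{-j}/(4r)$, schedule a Get at DC $y$ in round $y+4^j$. Each round consists of its scheduled Gets followed by $\mathrm{Store}(1/r)$.

*Online cost.* Fix a round $t>4^L$, and let $S$ be the placement at the preceding Store. The Gets of round $t$ are independent of $S$. The open arcs of radius $4^j/2$ around $t-4^j$, for $1\le j\le L$, are disjoint. At least $L-|S|$ of them contain no replica of $S$.

Serving the Gets, including migration, costs at least the largest distance from $S$ to a requested DC. This is at least $3/4$ of the sum of $4^j/2$ over the empty arcs whose centers are requested. Adding the preceding storage cost, the conditional expected cost is at least
$$\frac{3(L-|S|)}{32r}+\frac{|S|}{r}\ge\frac{3r}{32}.$$

*Offline cost.* At the Store of round $y$, copy the object from $y-1$ to $y$, at cost at most 1. Let $J_y$ count the scheduled Gets belonging to integers $y'<y$ that are still pending. If $J_y\le r-2$, keep the replica at $y$ until all Gets belonging to $y$ have occurred.

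At most $r-1$ replicas are kept for this purpose at once, as is seen by considering the most recent one. There is therefore room for the replica at the current position. Retain other existing replicas so that the total is exactly $r$. Storage costs 1 per round.

The count $J_y$ is a sum of independent indicators, with mean and variance at most $L/(4r)=r/4$. For $r\ge2$, Chebyshev's inequality gives
$$\Pr[J_y\ge r-1]\le\frac{r/4}{(3r/4-1)^2}\le\frac4r.$$

If $y$ is not kept, serve its Get in round $y+4^j$ from the current position, at cost at most $4^j$. The Gets belonging to $y$ are independent of $J_y$. Their expected cost is thus at most $(4/r)\cdot L/(4r)=1$.

The expected offline cost is at most 3 per round, so the CR is at least $r/32$. □
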